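# A SHARP LOWER BOUND FOR ALL COMPULSORY DROPPING RULES IN THE MULTIPLEX METHOD

Claude

*Autonomous unpublished manuscript*

Abrham's finiteness theorem for Frisch's multiplex method gives no bound on the number of steps, and it leaves open which constraints with a wrong-signed multiplier are to be dropped. We study all rules that drop at least one such constraint whenever there is one. Part I constructs linear programmes with $n\ge4$ variables and $N\ge 2n+2$ inequalities on which all these rules make the same $\frac12(N/n)^{\lfloor n/2\rfloor}$ or more steps along two-dimensional faces. It also gives a rule that drops one constraint at a time and needs at most $(55N/n)^{\lfloor n/2\rfloor}$ steps on every bounded nondegenerate programme of this size. Part II extends the lower bound to every nonconstant, continuously differentiable concave function, and the upper bound to the nearest-point problem.

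## I. THE NUMBER OF STEPS IN LINEAR PROGRAMMING

**1. Formulation of the Problem, Statement of the Results.** A preference function $f(X)=c\cdot X$, $c\ne0$, is to be maximized on a bounded polyhedron
$$\mathfrak M=\{X\in\mathbb R^n:\ s_h(X)=a_h\cdot X+b_h\ge0,\ h=1,\dots,N\}.$$
In the terms of Abrham [1], the coordinates of $X$ are the basic variables and the $s_h$ are the remaining variables. Arithmetic is exact. Throughout, $m=\lfloor n/2\rfloor$.

A set $I$ of indices is *independent* if the normals $a_h$, $h\in I$, are linearly independent. Let $L(I)$ be the subspace orthogonal to these normals, and let $d(I)$ be the orthogonal projection of $c$ on it. Then
$$d(I)=c+\sum_{h\in I}B_ha_h. \tag{1}$$
The multipliers $B_h$ are Frisch's regression coefficients [2], called here the *coefficients* of $I$. The negative ones have the wrong sign.

We write $I+h$ and $I-h$ for adding and removing an index. For $h\in I$, let $\bar a_h\neq0$ be the projection of $a_h$ on $L(I-h)$. Projecting (1) on this subspace and multiplying by $a_h$ gives Abrham's relation
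$$a_h\cdot d(I-h)=-B_h|\bar a_h|^2. \tag{2}$$

The method starts at a point $X_0\in\mathfrak M$ with the *operation set* $I=\emptyset$. A *step* has three parts.

(a) Move along $d(I)$ as far as $\mathfrak M$ allows. The move may have length zero.

(b) Add a constraint $j$ that is now tight and satisfies $a_j\cdot d(I)<0$. The set $J=I+j$ is independent, and by (2) the coefficient of $j$ in it is positive.

(c) If $J$ has a negative coefficient, drop one or more indices with negative coefficients. This may be repeated for the reduced set. What remains is the new operation set.

The method stops, at an optimum, when $J$ has no negative coefficient and $d(J)=0$.

A *dropping rule* is any way of making the choices in (c). It may use all the data, the history and randomness, but the first drop in (c) is compulsory. A rule is *single* if it drops at most one index per step. Moving on after only one drop is permitted by the Remark in [1, I.3]. Under a single rule the dimension of the working face never grows, and once that dimension is one the method is the simplex method.

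**Theorem 1.** *Let $n\ge4$, let $q\ge4$ be even, and let $N\ge qm+2$. There is a nonempty open set of data $(a_h,b_h,c,X_0)$, with $X_0$ interior to $\mathfrak M$, for which all dropping rules begin with the same $n-2+q^m-q$ steps. The last $q^m-q$ of these run along distinct two-dimensional faces.*

**Theorem 2.** *There is a single dropping rule under which no operation set is used for two steps. Its choice depends only on $c$ and the numbered normals in $J$. No nondegeneracy assumption is needed.*

Call a problem *nondegenerate* if the constraints tight at any point of $\mathfrak M$ form an independent set. Let $T(n,N)$ be the least worst-case number of steps that a dropping rule can achieve on nondegenerate problems. Let $T_1(n,N)$ be the same quantity for single rules.

**Corollary.** *For $n\ge4$ and $N\ge2n+2$,*
$$\tfrac12\,(N/n)^{\lfloor n/2\rfloor}\le T(n,N)\le T_1(n,N)\le(55N/n)^{\lfloor n/2\rfloor}.$$

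For fixed $n$, the best possible bound therefore has the order $N^{\lfloor n/2\rfloor}$ of the maximum number of faces.

Two features of Theorem 1 cannot be improved for large $n$. By Kalai and Kleitman [3], [4], if $c$ is in general position, every vertex is joined to the optimum by an increasing path of $N^{O(\log n)}$ edges. Thus two-dimensional faces cannot be replaced by edges. Nor can dropping be made entirely optional, since one could then reach a vertex in $n$ steps and follow such a path.

The closest earlier results are those of Disser and Mosis [5] and of Bach, Disser, Huiberts and Mosis [6]. They prove exponential lower bounds for all pivot rules of an active-set method, but they need a nonlinear objective; in [6] it is a convex function that is maximized. For linear objectives their method is the simplex method, about which we prove no lower bound. We borrow the polytope of [6]. The new point is that a linear function on the two-dimensional faces of the cone over this polytope can imitate their convex function on its edges. A repeated reversal of the motion then gives the exact order in every dimension.

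For individual simplex rules, exponential examples go back to Klee and Minty [7], and the order $N^{\lfloor n/2\rfloor}$ is treated in [8]. If dropping continues until no negative coefficient remains, every move of positive length follows the steepest feasible direction. Such a path repeats no face (see e.g. [9]), and the related gravitational method is exponential in the worst case [10].

**2. Forced Runs.** A *forced run* consists of feasible points $X_0,\dots,X_R$ and independent sets $I_0,\dots,I_R$ with the following properties.

(F1) The constraints tight at $X_0$ are those of $I_0$. For $r\ge1$, the vector $X_r-X_{r-1}$ is a positive multiple of $d(I_{r-1})$. The constraints tight at $X_r$ form an independent set $J_r=I_{r-1}+j_r$ containing $I_r$, and $a_{j_r}\cdot d(I_{r-1})<0$. Finally, $d(I_R)\ne0$.

(F2) All coefficients of every $I_r$ are positive. For $r\geq1$, either $I_r=J_r$, or $I_r=J_r-i_r$, where $i_r$ has a negative coefficient in $J_r$ and all other coefficients of $J_r$ are positive.

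Started at $(X_0,I_0)$, a dropping rule never has a choice. It makes $R+1$ moves with the operation sets $I_0,\dots,I_R$. All have positive length, the last one by (2).

**Lemma 1.** *Suppose that (F1) holds with some vectors $v_r\in L(I_r)$ in place of $d(I_r)$. Change $a_h,b_h,v_r,X_0$ sufficiently little, keeping $v_r\in L(I_r)$ and keeping $I_0$ tight at $X_0$. Then (F1) still holds, with the same index sets and nearby points.*

Proof. Use induction on $r$. The multiple of $v_{r-1}$ that makes $j_r$ tight is $-s_{j_r}(X_{r-1})/(a_{j_r}\cdot v_{r-1})$. It is positive and depends continuously on the data. The constraints of $I_{r-1}$ remain tight along the move, and those outside $J_r$ remain slack at its end. Independence is an open condition. ∎

**Lemma 2.** *A forced run with $I_0\ne\emptyset$ can be prolonged backwards by one step, whose operation set is $I_0-j$ for some $j\in I_0$.*

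Proof. Work in the span of the normals in $I_0$, and let $\Gamma$ be the cone they generate. By (1), the projection $g$ of $-c$ on this span is $\sum B_ha_h$, an interior point of $\Gamma$. The largest ball in $\Gamma$ centred at $g$ touches a facet, say the one generated by $I_0-j$. The point of contact lies in no other facet, because a ball has only one supporting hyperplane at each boundary point.

This point is the projection of $-c$ on the span of the normals in $I_0-j$. Hence all coefficients of $I_0-j$ are positive. By (2), $a_j\cdot d(I_0-j)<0$. We may therefore start at $X_0-\lambda d(I_0-j)$ with a small $\lambda>0$. ∎

Our examples will be forced runs in unbounded polyhedra of $\mathbb R^{2m}$, defined by $N_0$ constraints whose normals span the space. Such an example is *completed*, for $n\in\{2m,2m+1\}$ and $N\ge N_0+2$, as follows.

If $n$ is odd, add a coordinate $z$, the constraint $z\ge0$ and the term $-z$ in $f$. This constraint stays tight with coefficient 1. Next, bound the sum of all the $s_h$ by a large constant, which makes the polyhedron bounded. Add slack constraints until there are $N$. Finally, apply Lemma 2 until the initial operation set is empty.

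By Lemma 1 and the strictness of (F2), the completed run persists on an open set of data. This set contains nondegenerate problems, since these are dense.

**3. An Auxiliary Polytope.** The following lemma is a form of [6, Theorem 3.6]. We include a direct proof.

**Lemma 3.** *Let $q\ge4$ be even, $k\ge1$ and $M=q^k$. There is a polytope $Q\subset\mathbb R^{2k}$, defined nondegenerately by $qk$ inequalities, with exactly $M$ vertices. Two of the coordinates, $x$ and $w$, take at these vertices the values*
$$(x,w)=(v,v^2),\qquad v=\tfrac12,\tfrac32,\dots,M-\tfrac12 .$$

Proof. Use coordinates $(x_l,w_l)$, $1\le l\le k$, and constants $x_0=\frac12$, $w_0=\frac14$. Put $\delta_l=w_l-x_l^2$. For a number $\gamma$, define the affine function
$$[\gamma]_l=w_l-2\gamma x_l+\gamma^2=(x_l-\gamma)^2+\delta_l .$$
Let $\bar e\in\{0,1\}$ be the remainder of $e$ modulo 2. For each $l$, with $H=q^{l-1}$, impose
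$$[eH]_l\ge[\bar eH]_{l-1}\quad(1\le e\le q-1),\qquad [qH/2]_l\le[qH/2]_{l-1}. \tag{3}$$

Fix the earlier coordinates and suppose $0<x_{l-1}<H$. Let $\xi_1<\dots<\xi_q$ be the points of $(0,qH)$ at distance $x_{l-1}$ from $2H\mathbb Z$. The points $\xi_e,\xi_{e+1}$ lie at distance $|x_{l-1}-\bar eH|$ from $eH$. The points $\xi_1,\xi_q$ lie at distance $qH/2-x_{l-1}$ from $qH/2$. Thus (3) says that $(x_l,w_l)$ lies in the convex $q$-gon with vertices $(\xi_e,\xi_e^2+\delta_{l-1})$. In particular $0<x_l<qH$, so this description holds for all $l$ by induction.

At most two constraints of each group are tight at a point, and the tight normals are independent by their block triangular form. A vertex of $Q$ is therefore obtained by choosing a vertex of each polygon in turn. Then all $\delta_l$ vanish, and $x_k$ takes each stated value once. Put $x=x_k$ and $w=w_k$. ∎

Write the inequalities of $Q$ as $\alpha_h\cdot y+\beta_h\ge0$, and name each vertex by its value $v$. Put $g_\tau=\tau x-w/2$. For $e=1,\dots,M-1$, the function $g_e$ is maximal at exactly the two vertices $e\pm\frac12$. These therefore span an edge $E_e$.

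If $g_\tau$ is constant on a face of $Q$, its *multipliers* on that face are defined by $\nabla g_\tau+\sum B_h\alpha_h=0$, the sum being over the tight constraints.

**Lemma 4.** (i) *The function $g_\tau$ is constant on $E_e$ only for $\tau=e$, and then all its multipliers are positive.*

(ii) *Let $\sigma=\pm1$, let $v$ and $v+\sigma$ be vertices, and let $\tau=v+\frac34\sigma$. At the vertex $v$, the constraint that is left along the edge to $v+\sigma$ has a negative multiplier. All other multipliers are positive.*

Proof. Leaving one constraint $h$ at the vertex $v$ leads along an edge to a vertex $v+\Delta$, where $\Delta$ is a nonzero integer. Along this edge $g_\tau$ changes by
$$\Delta\,(\tau-v-\Delta/2),$$
and the change has the sign of $-B_h$. For $\tau=v+\frac12$ it is zero if $\Delta=1$ and negative otherwise, which gives (i). For $\tau=v+\frac34\sigma$ it is positive if $\Delta=\sigma$ and negative otherwise, which gives (ii). ∎

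**4. Proof of the Lower Bound.** Take $Q$ with $k=m-1$, and use the $2m$ coordinates $(\rho,u,y)$. For $\nu=1,\dots,q$ put
$$\sigma_\nu=(-1)^{\nu-1},\qquad \rho_\nu=5^{-\nu(M-2)},\qquad e_\nu=\begin{cases}M-1,&\nu\text{ odd},\\ 1,&\nu\text{ even}.\end{cases}$$
Define affine functions of $(\rho,x)$ by
$$\ell_1=-\tfrac34x,\qquad \ell_{\nu+1}=\ell_\nu+\tfrac32\sigma_\nu(x-e_\nu\rho)+2M(\rho_\nu-\rho). \tag{4}$$
The coefficient of $x$ in $\ell_\nu$ is $-\frac34\sigma_\nu$. Our $qm$ constraints are
$$\alpha_h\cdot y+\beta_h\rho\ge0\quad\text{for all }h,\qquad u\ge\ell_\nu\quad(\nu=1,\dots,q). \tag{5}$$
Their normals span $\mathbb R^{2m}$, because the cone over $Q$ contains no line.

For $\varepsilon>0$ let
$$f=-\rho/\varepsilon-u-w/2 .$$
Measure squared lengths with weight $1/\varepsilon$ on $\rho$, weight $1$ on $x$, and weight $\varepsilon^2$ on every other coordinate. Rescaling the coordinates makes this metric Euclidean. We calculate in the unscaled coordinates, in which (5) does not depend on $\varepsilon$. If $D$ is the diagonal matrix of weights, the direction and coefficients of a set $J$ solve
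$$Dd=c+\sum_{h\in J}B_ha_h,\qquad d\in L(J). \tag{6}$$

*The sets that occur.* Let $I(\nu,e)$ consist of the constraint $u\ge\ell_\nu$ and the constraints tight on $E_e$. It has $2m-2$ elements, and its subspace is parametrized by $(\rho,x)$. We also use two kinds of sets with one more element.

A *crossing set* consists of $u\ge\ell_\nu$ and the constraints tight at a vertex $v$ of $Q$. A *turning set* is $I(\nu,e_\nu)\cup I(\nu+1,e_\nu)$. For both kinds the subspace is a line parametrized by $\rho$. In particular, all these sets are independent.

*The limit $\varepsilon=0$.* Multiply the $\rho$-row of (6) by $\varepsilon$. The result is a square linear system for $(d,B)$ whose entries are polynomials in $\varepsilon$. For each of our sets it is nonsingular at $\varepsilon=0$.

Indeed, a solution of the homogeneous system has $d_\rho=0$. Apart from its $\rho$-entry, the vector $\sum B_ha_h$ can be nonzero only in its $x$-entry, which equals $d_x$. Multiplying this vector by $d$ gives $d_x^2=0$, so $d=0$. Now $\sum B_ha_h$ is parallel to the $\rho$-axis and orthogonal to $L(J)$. Hence it vanishes, and $B=0$.

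Directions and coefficients therefore converge as $\varepsilon\to0$ to the solution for $\varepsilon=0$. Denote the coefficient of $u\ge\ell_\nu$ by $C_\nu$. At $\varepsilon=0$ the system says that
$$d_\rho=-1,\qquad \sum C_\nu=1,$$
and that the remaining coefficients are the multipliers on $Q$ of $g_\tau$, where
$$\tau=\tfrac34\sum\sigma_\nu C_\nu-d_x . \tag{7}$$
The sums run over the indices present in the set. There are three cases.

Case I. For $I(\nu,e)$ we have $C_\nu=1$. By Lemma 4(i), $\tau=e$ and all coefficients are positive. The direction is given by
$$d_\rho=-1,\qquad d_x=\tfrac34\sigma_\nu-e. \tag{8}$$

Case II. Take the crossing set between $I(\nu,e)$ and $I(\nu,e+\sigma_\nu)$, so that $v=e+\sigma_\nu/2$. Here $C_\nu=1$ and $d_x=-v$, whence $\tau=v+\frac34\sigma_\nu$. By Lemma 4(ii), one coefficient is negative and all others are positive. Dropping the negative one gives $I(\nu,e+\sigma_\nu)$.

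Case III. For a turning set, Lemma 4(i) gives $\tau=e_\nu$ and positive coefficients for the constraints coming from $Q$. By (7),
$$d_x+e_\nu=\tfrac34\sigma_\nu(C_\nu-C_{\nu+1}).$$
Since $\ell_{\nu+1}-\ell_\nu$ is constant along $d$, (4) gives
$$\tfrac32\sigma_\nu(d_x+e_\nu)+2M=0 .$$
Hence $C_\nu-C_{\nu+1}=-16M/9<-1$. As $C_\nu+C_{\nu+1}=1$, we get $C_\nu<0<C_{\nu+1}$. Dropping the negative one gives $I(\nu+1,e_\nu)$.

*The limiting path.* On the cone over $E_e$ put $\zeta=x-e\rho$, so that $|\zeta|\le\rho/2$. Along (8), $\rho$ decreases at rate 1 and $\zeta$ changes at rate $\frac34\sigma_\nu$.

A point starting at $\zeta=0$, $\rho=\rho^*$ reaches the side $\zeta=\sigma_\nu\rho/2$ at $\rho=3\rho^*/5$. In the next cone it starts from $\zeta=-\sigma_\nu\rho/2$, and it reaches $\zeta=0$ at $\rho=\rho^*/5$.

Start with $I(1,1)$ at $\rho=1$, $\zeta=0$. Make $q$ sweeps. The $\nu$-th uses the sets $I(\nu,e)$ for all $e=1,\dots,M-1$, in increasing order if $\nu$ is odd and in decreasing order if $\nu$ is even. It ends at $\zeta=0$ in its last cone, that is, at $\rho=\rho_\nu$, $x=e_\nu\rho$.

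By (4), $\ell_{\nu+1}-\ell_\nu$ vanishes at this point. Along the entire path this difference increases, at a rate of at least
$$2M-\tfrac32\left(\tfrac34+M-2\right)>0 .$$
Thus $\ell_\nu$ is the unique largest of $\ell_1,\dots,\ell_q$ inside the $\nu$-th sweep. Where two sweeps meet, exactly $\ell_\nu$ and $\ell_{\nu+1}$ are largest.

The path is therefore feasible, and the tight sets at its corners are exactly the crossing and turning sets. It satisfies (F1) with the limiting directions, and Cases I–III give (F2) with the limiting coefficients. By Lemma 1 and continuity, for small $\varepsilon>0$ there is a forced run through the same $q(M-1)=q^m-q$ sets. Completing it as in Sec. 2 adds $n-2$ initial steps and proves Theorem 1. ∎

Remark. In the rescaled coordinates, every normal in (5) has length at least $1/\varepsilon$, whereas $|d(J)|=O(\varepsilon^{-1/2})$. At each drop the ratio $|B_i||a_i|/|d(J)|$ therefore tends to infinity. So Theorem 1 remains true if dropping is compulsory only when this ratio exceeds a constant fixed in advance. Tests of this kind are used in Rosen's gradient projection method [11], [12].

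**5. Two Supplementary Examples.** The numbers $\rho_\nu$ can have very many digits, and the steps in Sec. 4 shrink geometrically. Each of these features can be avoided separately.

**Proposition 1.** *For odd $n\ge3$ there is a problem with $2n-1$ constraints and rational data of length polynomial in $n$ on which every dropping rule makes at least $2^{n-1}-1$ steps along two-dimensional faces.*

Proof. Take $q=4$ and $k=(n-1)/2$. Omit $u$ and its constraints, replace $-u$ in $f$ by $\frac34x$, and add $\rho\le2$. This gives a pyramid over $Q$. Cases I and II apply to the single sweep $\nu=1$, which passes through $M-1=2^{n-1}-1$ triangular faces.

On each triangle the limiting direction decreases $\rho$ and $\rho/2-\zeta$, and increases $\rho/2+\zeta$. Any direction with these three signs ends the step on the side $\zeta=\rho/2$, away from the apex and the base. Hence the run is forced as soon as these signs and those in (F2) hold.

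Each quantity concerned is a quotient of two determinants. These are polynomials in $\varepsilon$ with nonzero constant terms and coefficients of polynomial length. All the signs therefore hold for $\varepsilon=4^{-P}$, with an integer $P$ bounded by a polynomial in $n$. The rescaled data are then rational and of polynomial length. In Lemma 2 the successive values of $\lambda$ may be taken as $2^{-P'},2^{-2P'},\dots$, with $P'$ polynomially bounded. So the starting point also has polynomial length. ∎

**Proposition 2.** *Let $n\ge4$, let $q\geq2$ be even, let $N\ge(q+1)m+2$ and $\theta>0$. There is a forced run from an interior point that contains $q^m$ consecutive steps along $m$-dimensional faces whose gains in $f$ differ by a factor of less than 3. At their end, less than the fraction $\theta$ of the initial error has been removed.*

Proof. Use coordinates $x_l,z_l$, $1\le l\le m$, and put $x_{m+1}=0$. Take
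$$z_l\ge ex_l-\tfrac12e^2-(-1)^e\eta x_{l+1}\quad(e=0,\dots,q),\qquad f=x_1-\sum_lq^l\eta^{2l-1}z_l .$$
Give $x_l$ the weight $\eta^{2l-2}$ and $z_l$ the weight $\varepsilon$.

Suppose that $I$ contains one constraint $e(l)$ from each group. Then $L(I)$ is parametrized by the $x_l$. Letting first $\varepsilon\to0$ and then $\eta\to0$, we obtain the limiting velocities
$$x_1'=1,\qquad x_{l+1}'=(-1)^{e(l)}q^l. \tag{9}$$

For $\eta=0$, the largest lower bound on $z_l$ is the one with $e$ nearest to $x_l$. For $0\le t\le q$ put
$$\varphi_1=t,\qquad\varphi_{l+1}=q(\varphi_l+\tfrac12),\qquad x_l=\operatorname{dist}(\varphi_l,2q\mathbb Z),$$
and keep each $z_l$ at its largest lower bound. This path satisfies (9), since $x_{l+1}$ increases exactly when the integer nearest to $x_l$ is even.

Group $l$ switches its constraint when $\varphi_l\in\mathbb Z+\frac12$. All later $\varphi$'s are then integers, so no two switches coincide. There are $q+\dots+q^m>q^m$ switches. They occur only when $2\varphi_m$ is an integer, and always when it is odd. Consecutive switches are therefore $\frac12q^{1-m}$ or $q^{1-m}$ apart in $t$.

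Lemma 1 gives (F1) for small $\eta$ and then small $\varepsilon$. Since $f\to x_1$ as $\eta\to0$, the assertion about the gains follows.

To check (F2), consider the $z_l$-row of (6). As $\varepsilon\to0$ the direction stays bounded, because the limiting metric is positive definite on each subspace concerned. So a constraint that is alone in its group has a coefficient tending to $q^l\eta^{2l-1}>0$. In a switching group, (2) shows that the constraint just reached has a positive coefficient and the one about to be left has a negative coefficient.

Finally, the normals span the space, and $f$ is unbounded above when $q^2\eta<1$. In completing the example, place the bounding constraint far enough away to obtain the assertion about $\theta$. ∎

**6. A Rule That Never Repeats an Operation Set.** The increase of $f$ prevents a return to an edge, but it does not by itself prevent a return to a face of higher dimension. We shall order the operation sets in another way.

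For an independent set $J$, minimize
$$\Big|c+\sum_{h\in J}B_ha_h\Big|\quad\text{subject to all }B_h\ge0. \tag{10}$$
The minimizer is unique; let $S_0$ be its support. By the optimality conditions, the minimizing vector is $d(S_0)$, and $a_h\cdot d(S_0)\ge0$ for all $h\in J$.

Extend $S_0$ to a chain $S_0\subset S_1\subset\dots\subset S_t=J$. Here $S_l=S_{l-1}+h_l$, and $h_l\in J\setminus S_{l-1}$ is chosen to make $|d(S_l)|$ as large as possible. Ties go to the smallest index. The rule is:

*If $J$ has a negative coefficient, drop $h_t$.*

It requires one nonnegative least squares problem in at most $n$ unknowns and $O(n^2)$ projections.

**Lemma 5.** *If $J$ has a negative coefficient, then $t\ge1$ and the coefficient of $h_t$ in $J$ is negative.*

Proof. We show that, for $l<t$, the numbers $a_h\cdot d(S_l)$, $h\in J\setminus S_l$, are nonnegative and not all zero. For $l=0$ they are nonnegative. If none were positive, the minimizer of (10) would be the coefficient vector of $J$, contrary to the hypothesis. This also shows that $t\ge1$.

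Suppose the assertion holds for some $l<t-1$. Let $u_h$ be the unit vector along the projection of $a_h$ on $L(S_l)$, and put $\gamma_h=u_h\cdot d(S_l)\ge0$. Then
$$d(S_l+h)=d(S_l)-\gamma_hu_h,\qquad |d(S_l+h)|^2=|d(S_l)|^2-\gamma_h^2 .$$
Thus $g=h_{l+1}$ has the least $\gamma_g$. For every other remaining index $h$,
$$u_h\cdot d(S_{l+1})=\gamma_h-\gamma_g\,u_h\cdot u_g\ge0 .$$
Independence gives $u_h\cdot u_g<1$, so this inequality is strict when $\gamma_h>0$. Some $h\ne g$ has $\gamma_h>0$, because $\gamma_g$ is least. This completes the induction.

For $l=t-1$ we obtain $a_{h_t}\cdot d(J-h_t)>0$, and (2) applies. ∎

Proof of Theorem 2. Give each independent set the key
$$K(J)=\big(|d(S_0)|,\ -|d(S_1)|,\ h_1,\ \dots,\ -|d(S_t)|,\ h_t\big). \tag{11}$$
Order keys lexicographically, a proper initial segment being smaller. Consider a step from $I$ through $J=I+j$ to $I'$, and let $S_0,\dots,S_t$ be the chain of $J$. The chain of $I'$ is the same chain, without its last member if a drop occurs. We claim that $K(I')<K(I)$.

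If $j\in S_0$, uniqueness shows that the minimum in (10) is strictly larger for $I$ than for $J$. So the first entry of the key decreases.

If $j\notin S_0$, the coefficient vector of $J$ is not the minimizer of (10), because its $j$-th entry is positive. Hence $J$ has a negative coefficient, and $I'=J-h_t$. By Lemma 5, $j=h_l$ for some $l<t$. The chains of $I$ and $I'$ agree up to $S_{l-1}$. The chain of $I'$ then takes $j$, the best choice in $J$. The chain of $I$ must take another index, which gives a smaller norm, or the same norm and a larger index. Again $K(I')<K(I)$.

The key decreases at every step, so no operation set recurs. ∎

Proof of the Corollary. Let $q$ be the largest even number with $qm+2\le N$. Then $q\ge4$ and $N<(q+2)m+2\le qn$. Theorem 1 gives $T\ge q^m-q\ge\frac12(N/n)^m$.

In a nondegenerate problem, different operation sets define different faces, and each vertex lies in $2^n$ faces. By the Upper Bound Theorem [13], an $n$-dimensional polytope with at most $N$ facets has at most $2\binom Nm$ vertices. Since $n+1\le3m$ and $n\le5m/2$, Theorem 2 gives
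$$T_1\le2^{n+1}\binom Nm\le8^m(\mathrm eN/m)^m\le(55N/n)^m.\qquad∎$$

The first entry of (11) is the familiar progress measure of least squares pivoting methods such as Wolfe's [14]. The later entries handle the steps in which it stays constant. At a vertex, our rule is an anti-cycling rule for the simplex method that leaves the choice of the blocking constraint free. A parametric rule with that property is due to Magnanti and Orlin [15].

## II. CONSEQUENCES FOR CONCAVE PROGRAMMING

**1. The Iterative Process and the Lower Bound.** In the process of [1, II.1], the vector $c$ is replaced by the gradient of a concave function $f$ at the current point. A move ends where $f$ is largest on the feasible part of the ray. If this happens before the move is blocked, nothing is added and $J=I$. Dropping rules are defined as before.

**Theorem 3.** *Let $n,q,N$ be as in Theorem 1. For every nonconstant, continuously differentiable concave function $f$ on $\mathbb R^n$, there are a nondegenerate polytope with $N$ constraints and an interior starting point from which every dropping rule makes at least $q^m-q$ steps along two-dimensional faces.*

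Proof. Choose $Y$ with $\nabla f(Y)\ne0$. Rotate a nondegenerate example from Theorem 1, and multiply its preference function by a positive number, so that $c=\nabla f(Y)$. Use the polytope $Y+\lambda\mathfrak M$. The problem is equivalent to maximizing $\lambda^{-1}f(Y+\lambda X)$ on $\mathfrak M$.

As $\lambda\to0$, the gradient of this function tends to $c$ uniformly on $\mathfrak M$. The directions and coefficients therefore tend to those of the linear problem. Since $c\cdot d(I_r)=|d(I_r)|^2>0$, the function increases strictly along each perturbed direction throughout $\mathfrak M$. So every move continues until it is blocked. Lemma 1 and the strict signs in (F2) give the same sequence of operation sets. ∎

**2. An Upper Bound for the Nearest-Point Problem.** For a general concave function the process need not be finite. Let us take $f(X)=-\frac12|X-P|^2$.

For an independent set $S$, let $W(S)$ be the point nearest to $P$ in the flat $\{s_h=0,\ h\in S\}$. A move with operation set $I$ heads for $W(I)$. If it arrives there, we add nothing. Every strictly concave quadratic has this form, up to a constant, after a linear change of variables. In the original variables the process is then the primal active-set method that tests its multipliers after every step.

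**Theorem 4.** *For $f(X)=-\frac12|X-P|^2$, the rule of Sec. I.6 uses no operation set twice. Consequently both bounds of the Corollary hold for nondegenerate nearest-point problems with $n\geq4$ and $N\geq2n+2$.*

Proof. If $J$ is tight at $X$ and $S\subset J$, then
$$d(S)=W(S)-X,\qquad \tfrac12|d(S)|^2=f(W(S))-f(X).$$
Moving $X$ within the flat of $J$ changes the square of the expression in (10) only by a constant. The chain of $J$ is therefore independent of $X$. Replacing each $|d(S_l)|$ in (11) by $f(W(S_l))$ gives a key that is also independent of $X$.

If a move is blocked before $W(I)$, the proof of Theorem 2 applies at the blocking point, and the key decreases. If the move reaches $W(I)$, either the process stops at the optimum or $h_t$ is dropped. In the latter case the key is replaced by a proper initial segment, so it again decreases.

The faces are counted as in the Corollary, and the lower bound follows from Theorem 3. ∎
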